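\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A Short Proof of Identifiability for Gaussian Chain Graph Models with Equal Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give an elementary proof of a theorem of \citet{Penna2018}: A Gaussian structural equation model over an Andersson-Madigan-Perlman chain graph, with randomly chosen parameters and equal error variances, is identifiable from its distribution. The common error variance is the smallest marginal variance and, with probability one, the parents of a node form the smallest set given which the node has that variance. The proof needs no induction, no faithfulness and no theory of Markov equivalence. It identifies the parameters as well as the graph, and only the regression coefficients have to be random. It builds on ideas used by \citet{Chenetal.2019} and \citet{WuandDrton2023} for independent errors. We also show with three variables that the random choice of the parameters cannot be weakened to faithfulness, although faithfulness is the only consequence of it that the original proof uses.
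\end{abstract}

\section{PRELIMINARIES}

We work with random variables $X=\{X_1,\ldots,X_n\}$, which also serve as the nodes of our graphs and, in matrix expressions, form a column vector. Two nodes are joined by at most one edge, directed or undirected. We write $Pa_G(X_j)$ for the set of nodes $X_k$ with $X_k \ra X_j$ in a graph $G$. Deleting the directed edges splits $G$ into connected pieces, its chain components. We call $G$ a chain graph (CG) if these can be ordered so that every directed edge goes from an earlier component to a later one. This is equivalent to the usual requirement that there be no semidirected cycle.

We use two standard facts. First, let $X$ be Gaussian with positive definite covariance matrix $C$, and let $S \subseteq X \setminus \{X_j\}$. Then
\begin{equation}\label{eq:var}
\var(X_j | S) = \min_{a} \var\Big(X_j - \sum_{X_l \in S} a_l X_l\Big) = \frac{\det C_{S \cup \{X_j\}}}{\det C_S},
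\end{equation}
where $C_S$ is the principal submatrix indexed by $S$ and $\det C_\emptyset=1$. Second, the zeros of a non-zero real polynomial form a set of Lebesgue measure zero.

The remaining notions play no role in the proof of the main theorem. They concern the Andersson-Madigan-Perlman (AMP) interpretation of CGs \citep{Anderssonetal.2001}, in the form given by \citet{Penna2016}. A route is a walk along edges, in either direction and with repetitions allowed. An occurrence of $X_k$ in a route is a triplex if it appears as $\ra X_k \la$, as $\ra X_k \,-$ or as $-\, X_k \la$. For disjoint sets of nodes $A$, $B$ and $Z$, we say that $Z$ separates $A$ and $B$ if every route between them has a triplex occurrence outside $Z$ or a non-triplex occurrence in $Z$. A distribution is faithful to a CG if its conditional independences are exactly these separations. CGs with the same separations are Markov equivalent.

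\section{IDENTIFIABILITY}

A structural equation model (SEM) with AMP CG $G$ is a system
\begin{equation}\label{eq:sem}
X = \beta X + N, \qquad N \sim \mathcal{N}(0,\Sigma),
\end{equation}
where $\Sigma$ is positive definite, $\beta_{jk}=0$ unless $X_k \ra X_j$ is in $G$, and $(\Sigma^{-1})_{jk}=0$ for $j \neq k$ unless $X_j - X_k$ is in $G$. We denote it by $(G,\beta,\Sigma)$. It has equal error variances if all the $\Sigma_{jj}$ share a value $\sigma^2$, which is not assumed known. Since $G$ has no directed cycle, $\beta^n=0$. Hence, the SEM generates a Gaussian distribution $p$ with the positive definite covariance matrix
\begin{equation}\label{eq:cov}
C=(I-\beta)^{-1} \Sigma (I-\beta^T)^{-1}, \qquad \text{where } (I-\beta)^{-1}=I+\beta+\cdots+\beta^{n-1}.
\end{equation}

\citet[Theorem 1]{Penna2018} states that the CG $G_0$ of a SEM with equal error variances is identifiable from $p$. His standing assumption is that the free entries of $\beta$ and $\Sigma^{-1}$ are drawn at random, after which the errors are rescaled to a common variance. As usual, we take this to mean that the entries have a joint density. The rescaling turns $\Sigma$ into $D \Sigma D$ for a positive diagonal matrix $D$, so it changes neither $\beta$ nor the zeros of $\Sigma^{-1}$. With probability one, then, the edges of $G_0$ are exactly the non-zero off-diagonal entries of $\beta$ and $\Sigma^{-1}$, and it suffices to identify these two matrices. We do so for every $\Sigma$ and almost every $\beta$, with respect to Lebesgue measure on the coefficients of the directed edges.

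The original argument rests on the almost sure faithfulness of $p$ \citep{Levitzetal.2001}, on the Markov properties of the SEM and of its graph with explicit error nodes \citep{Penna2016}, and on the theorem that Markov equivalent CGs are connected by splits and merges of components \citep{SonntagandPenna2015}. We use none of these. For directed acyclic graphs (DAGs), identifiability is due to \citet{PetersandBuhlmann2014}, and \citet{Chenetal.2019} give a short proof by repeatedly conditioning on a node of smallest variance. We borrow their observation that this variance is $\sigma^2$. Their induction does not carry over to CGs, because conditioning on a node without parents may reduce the other error variances in its component. \citet{WangandBhattacharyya2022} extend the induction to CGs whose components are known or satisfy additional determinant inequalities. The closest precedent for our proof is the result of \citet[Theorem 3.2 and Corollary 3.2]{WuandDrton2023}, who characterize the parent sets of a DAG as the minimal conditioning sets that yield the error variances for all values of the coefficients. Lemma \ref{lem:generic} adapts to dependent errors their device of setting all the coefficients but one to zero.

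Two short lemmas precede the theorem.

\begin{lemma}\label{lem:parents}
Let $(G,\beta,\Sigma)$ be a SEM whose error variances all equal $\sigma^2$. For every $j$ and every linear combination $L$ of the variables in $Pa_G(X_j)$,
\begin{equation}\label{eq:sum}
\var(N_j+L)=\sigma^2+\var(L).
\end{equation}
Consequently, $\var(X_j | Pa_G(X_j)) = \sigma^2 = \min_k \var(X_k)$.
\end{lemma}

\begin{proof}
The matrix $\Sigma^{-1}$ is block diagonal over the chain components, and thus so is $\Sigma$. By Equations \ref{eq:sem} and \ref{eq:cov}, each parent of $X_j$ is a linear combination of errors from components preceding that of $X_j$. So $L$ is uncorrelated with $N_j$, which gives Equation \ref{eq:sum}.

Subtracting from $X_j$ a linear combination of its parents leaves a variable of the form $N_j+L$, and $L=0$ can be attained. Therefore, $\sigma^2=\var(X_j | Pa_G(X_j)) \leq \var(X_j)$ by Equation \ref{eq:var}. Equality holds for the nodes of the first component, which have no parents.
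\end{proof}

\begin{lemma}\label{lem:generic}
Fix $G_0$ and $\Sigma$, with all error variances equal to $\sigma^2$. For almost every $\beta$, the SEM $(G_0,\beta,\Sigma)$ satisfies
\begin{equation}\label{eq:generic}
\var(X_j | S)=\sigma^2 \; \Longrightarrow \; Pa_{G_0}(X_j) \subseteq S \qquad \text{for all $j$ and all } S \subseteq X \setminus \{X_j\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and a set $S$ that omits a parent $X_k$ of $X_j$. There are finitely many such choices. By Equations \ref{eq:var} and \ref{eq:cov}, the condition $\var(X_j | S)=\sigma^2$ is the polynomial equation $\det C_{S \cup \{X_j\}} - \sigma^2 \det C_S=0$ in $\beta$. So it is enough to find one $\beta$ at which it fails.

Set $\beta_{jk}=t$ and all the other coefficients to zero. Then $X_j=N_j+tN_k$, and $X_l=N_l$ for $l \neq j$. As $X_k \notin S$, every residual $X_j - \sum_{X_l \in S} a_l X_l$ has the form $v^T N$ with $v_k=t$. Its variance is $v^T \Sigma v \geq \lambda t^2$, where $\lambda>0$ is the smallest eigenvalue of $\Sigma$. Hence, $\var(X_j | S)>\sigma^2$ for large $t$.
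\end{proof}

\begin{theorem}\label{the:main}
Fix an AMP CG $G_0$ and an error covariance matrix $\Sigma$ for it with equal variances. For almost every $\beta$, the distribution $p$ generated by $(G_0,\beta,\Sigma)$ has the following property: Every SEM $(H,\gamma,\Omega)$ with equal error variances that generates $p$ has $\gamma=\beta$ and $\Omega=\Sigma$. In particular, if the parameters are drawn at random, then $G_0$ is identifiable from $p$ with probability one.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:generic}, we may assume Equation \ref{eq:generic}. Let $X$ be distributed according to $p$, so that $N=(I-\beta)X$ and $M=(I-\gamma)X$ are the errors of the two SEMs. By Lemma \ref{lem:parents}, both SEMs have error variance $\sigma^2=\min_k \var(X_k)$, and $\var(X_j | Pa_H(X_j))=\sigma^2$ for every $j$. Equation \ref{eq:generic} then gives $Pa_{G_0}(X_j) \subseteq Pa_H(X_j)$. Therefore,
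\[
L=N_j-M_j=\sum_k (\gamma_{jk}-\beta_{jk}) X_k
\]
is a linear combination of the variables in $Pa_H(X_j)$. Applying Equation \ref{eq:sum} to the second SEM,
\begin{equation}\label{eq:last}
\sigma^2=\var(N_j)=\var(M_j+L)=\sigma^2+\var(L).
\end{equation}
So $\var(L)=0$ and, as $C$ is positive definite, $\gamma_{jk}=\beta_{jk}$ for all $k$. Thus $\gamma=\beta$, whence $M=N$ and $\Omega=\Sigma$.

If the parameters are drawn at random, then $\beta$ has a density conditionally on the drawn concentration matrix. So, with probability one, $p$ determines $\beta$ and $\Sigma^{-1}$, whose non-zero off-diagonal entries are the edges of $G_0$.
\end{proof}

Note that the competing SEM is arbitrary: It is not required to have random parameters or to be faithful. The theorem says that $H$ can differ from $G_0$ only by extra edges whose parameters are zero. Exchanging the roles of the two graphs, we recover the corollary drawn by \citet{Penna2018}, namely that distinct CGs define distinct sets of distributions under equal error variances.

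One may ask whether the exceptional set in Theorem \ref{the:main} is needed. There is none when only DAGs with non-zero coefficients are compared \citep{PetersandBuhlmann2014}, and \citet{Penna2018} invokes the random choice of the parameters only to obtain faithfulness. However, his theorem is false if it is read as a claim about every faithful distribution.

\begin{proposition}\label{pro:example}
Let $G$ be the CG $X_1 \ra X_2 - X_3$, and let $H$ be the CG $X_1 - X_2 \la X_3$. There is a distribution that is faithful to both, and that each of them generates with all error variances equal to 1.
\end{proposition}

\begin{proof}
For $G$, take $\beta_{21}=\cov(N_2,N_3)=1/2$. For $H$, take $\gamma_{23}=\cov(M_1,M_2)=1/2$. With unit error variances, both SEMs give
\[
C=\frac{1}{4}\begin{pmatrix} 4&2&0\\ 2&5&2\\ 0&2&4 \end{pmatrix},
\qquad
C^{-1}=\frac{1}{3}\begin{pmatrix} 4&-2&1\\ -2&4&-2\\ 1&-2&4 \end{pmatrix}.
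\]
The zeros of $C$ are the marginal independences between two variables, and the zeros of $C^{-1}$ are the independences given the third. So the only independence is the marginal one between $X_1$ and $X_3$. This is also the only separation in $G$, and the only one in $H$.
\end{proof}

The example also locates a gap in the original proof. That proof passes from two SEMs generating $p$ to two whose CGs differ by a single merge, but the intermediate CGs need not generate $p$ with equal error variances. Above, neither of $G$ and $H$ is a merge of the other. Both are merges of $X_1 \ra X_2 \la X_3$, which generates $p$ only with error variances $1$, $3/4$ and $1$. The case of a single merge does hold for all parameter values, and our proof covers it. A merge only shrinks parent sets, and nested parent sets are all that Equation \ref{eq:last} requires. So the two SEMs have the same coefficients, which forces those of the merged arrows to be zero.

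\section{SUBSET SEARCH}

Our proof is constructive. Under Equation \ref{eq:generic}, Lemma \ref{lem:parents} shows that $Pa_{G_0}(X_j)$ solves $\var(X_j | S)=\sigma^2$ and is contained in every other solution. The algorithm in Table \ref{tab:search} therefore returns $G_0$ with probability one when the parameters are drawn at random. It treats each node on its own, without first finding the chain components or their order. If no node has more than $d$ parents, then trying the sets in order of size takes $O(n^{d+1})$ evaluations of a conditional variance. \citet{Chenetal.2019} use a related search over small subsets for DAGs.

\begin{table}[ht]
\caption{Algorithm for recovering an AMP CG.}\label{tab:search}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: The covariance matrix $C$ of $p$.\\
& {\bf Output}: The AMP CG $G_0$.\\
&\\
1 & Set $\sigma^2=\min_k C_{kk}$ and $\beta=0$\\
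2 & For each node $X_j$\\
3 & \hspace{0.3cm} Find the smallest $S \subseteq X \setminus \{X_j\}$ with $\var(X_j | S)=\sigma^2$\\
4 & \hspace{0.3cm} Store in row $j$ of $\beta$ the coefficients of the regression of $X_j$ on $S$\\
5 & Set $\Sigma=(I-\beta) C (I-\beta^T)$\\
6 & Return the edges $X_k \ra X_j$ with $\beta_{jk} \neq 0$ and $X_j - X_k$ with $(\Sigma^{-1})_{jk} \neq 0$, $j \neq k$\\
\hline
\end{tabular}
\end{center}
\end{table}

The algorithm assumes that $C$ is known exactly. Perturbing the coefficients in Proposition \ref{pro:example} gives identifiable SEMs with different CGs and arbitrarily close distributions, although no edge is weak. A uniform guarantee for finite samples would thus need a further assumption, such as a margin in Equation \ref{eq:generic}. We leave this for future work.

\end{document}
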